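\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\U}{\mathsf U}
\newcommand{\Lfin}{\textup{MSO+}\ensuremath{\mathsf{U^{fin}_{tup}}}}
\newcommand{\Lpath}{\textup{MSO+}\ensuremath{\mathsf{U^{path}_{tup}}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\org}{\mathrm{org}}
\newcommand{\otyp}{\mathsf o}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\lc}{\mathsf c}
\newcommand{\sem}[1]{[\![#1]\!]}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\begin{document}

\title{Recursion Schemes and a Basis Theorem for the Restricted $\U$ Quantifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Rabin's basis theorem, every MSO sentence that is satisfiable over trees holds in a regular tree.
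This fails in the presence of the unbounding quantifier $\U$.
We prove that, for two restricted uses of this quantifier, recursion schemes of small order take the place of regular trees.
If $\U$ is applied only to subformulae whose free variables represent finite sets, then every satisfiable sentence has a model generated by a safe scheme of order~$2$.
If these variables may also represent paths, then order~$3$ suffices.
Neither order can be lowered, even with unsafe schemes.

Both upper bounds remain valid when $\U$ quantifies over tuples of sets.
The proof is effective, and it decides satisfiability for the resulting logics.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{higher-order recursion scheme} (or simply a \emph{scheme}) is a finite, simply-typed grammar generating a possibly infinite tree.
Schemes of order $0$ generate the regular trees, schemes of order $1$ generate the algebraic trees, and safe schemes of order $n$ correspond to pushdown automata of order $n$~\cite{KNU02}.
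At every order, the generated trees have decidable MSO theories~\cite{Ong06}.

Decidability extends to some logics with the unbounding quantifier $\U$~\cite{Boj04}, which asserts that a formula is satisfied by finite sets of unbounded size.
The quantifier has to be restricted, since full MSO+$\U$ is undecidable~\cite{BPT16}.
Parys~\cite{Par20} introduced the logic MSO+$\mathsf{U^{fin}}$, in which the free variables under $\U$ must represent finite sets, and showed that schemes can be model-checked against it.
Badyl and Parys~\cite{BP24} did the same for WMSO+$\mathsf{U_{tup}}$, a weak logic in which $\U$ asks for several sets to be large at once.
Satisfiability over infinite trees is decidable for the weak logic WMSO+$\U$~\cite{BT12}, and for its extension WMSO+$\mathsf{UP}$ by quantifiers over paths~\cite{Boj14}.

In the model-checking results the scheme is given.
We ask whether schemes are rich enough to supply models for these logics.
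Does every satisfiable sentence hold in a tree generated by a scheme, and if so, of which order?
For MSO, order $0$ is enough, by Rabin's basis theorem~\cite{Rab72}.
Already one $\U$ quantifier can exclude all regular and all algebraic trees.
One could thus expect the order to grow with the nesting of quantifiers, or some sentences to escape schemes altogether.
We show that neither happens.

We work with two logics, both extending MSO by the quantifier $\U$ for tuples.
In \Lfin{} the free variables under $\U$ must represent finite sets; this logic contains MSO+$\mathsf{U^{fin}}$ and WMSO+$\mathsf{U_{tup}}$.
In \Lpath{} they may also represent paths; this logic additionally contains WMSO+$\mathsf{UP}$.
Models are trees over a given finite alphabet and of a given maximal arity.

\begin{thm}\label{thm:main}
It is decidable whether an \Lpath{} sentence $\varphi$ has a model.
If it has one, then one can construct a safe scheme generating a model of $\varphi$, whose order is
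\begin{enumerate}
\item at most $2$, if $\varphi$ belongs to \Lfin;
\item at most $3$, in general.
\end{enumerate}
\end{thm}

Both numbers are exact, already for weak logics without tuples.

\begin{thm}\label{thm:lower}
Some satisfiable \textup{WMSO+}$\U$ sentence has no model generated by a scheme of order at most $1$.
Some satisfiable \textup{WMSO+}$\mathsf{UP}$ sentence has no model generated by a scheme of order at most $2$, safe or not.
\end{thm}

As a consequence, pushdown strategies of order $3$ suffice, and are in general necessary, in games on finite arenas with WMSO+$\U$ winning conditions.

The closest earlier work is that of Boja\'nczyk~\cite{Boj14}, which builds on Boja\'nczyk and Toru\'nczyk~\cite{BT12}.
It decides satisfiability of WMSO+$\mathsf{UP}$ by means of regular runs over profinite trees.
These are limits of sequences of trees, and no device generating an actual model is given there.
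Our argument does not use these results.
To our knowledge, the existence of models generated by schemes is new even for WMSO+$\U$ on trees, and satisfiability over infinite trees has not been treated in the literature for the tuple quantifier.

The proof rests on several known tools and ideas.
First, we use the composition method, in the form found in~\cite{Par20,BP24}.
With it we express boundedness by weights in a graph drawn on the tree; similar counter graphs, and the idea of confining a bounded path to a bounded region, appear in~\cite{Boj14}.
Second, we use Colcombet's factorization theorem for trees~\cite{Col07} to find the places that should be pumped.
Third, we replace numbers by an $\omega$-regular game and apply finite-memory determinacy~\cite{BL69}.
This idea is familiar from promptness and limitedness problems~\cite{KPV09,CL10,Boj15}.
In our game one player builds a model, while her opponent says how long she has to keep pumping.
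The scheme consists of her finite-memory strategy and of a counting device that plays for the opponent.
With finite parameters, the pumped places can be kept disjoint, which leads to order $2$.
With path parameters they are nested, which leads to order $3$.

Section~\ref{sec:prelim} fixes the definitions.
Sections~\ref{sec:weightings} and~\ref{sec:witnesses} deal with boundedness and with unboundedness, respectively.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.
Section~\ref{sec:ext} lists some consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Trees}
Trees are ordered, possibly infinite, labeled by a finite alphabet, and of arity at most a fixed number $r$.
The $i$-th child of a node $u$ is $ui$, and its depth is $|u|$.
We write $u\preceq v$ if $u$ is an ancestor of $v$, where $u=v$ is allowed.
Intervals $[u,v]$, $[u,v)$, $(u,v]$ refer to this order.
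The subtree rooted at $u$ is $T|_u$.
For $u\preceq v$, the \emph{context} $T[u,v)$ consists of the nodes of $T|_u$ that are not in $T|_v$.

A set of nodes is \emph{linear} if it is linearly ordered by $\preceq$.
A \emph{path} is a connected linear set, and a \emph{branch} is an infinite path starting at the root.
An \emph{expansion} of a tree is obtained by adding components to its labels.

\subsection*{Recursion schemes}
Sorts are built from $\otyp$ using $\to$.
The order of $\otyp$ is $0$, and the order of $\alpha\to\beta$ is the maximum of the order of $\beta$ and the order of $\alpha$ plus one.
A \emph{scheme} has finitely many sorted nonterminals, including a starting one of sort $\otyp$, and one rule $H\,x_1\dots x_l\to t$ for each nonterminal $H$.
Here $t$ is a term of sort $\otyp$, built by application from the parameters $x_i$, nonterminals, and node constructors.
The generated tree is the limit of rewriting the starting nonterminal.

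The \emph{order} of a scheme is the largest order of its nonterminals.
A scheme is \emph{safe} if all sorts list their arguments by nonincreasing order, and no subterm used as an argument contains a parameter whose order is smaller than the order of this subterm.

\begin{fact}[\cite{KNU02}]\label{fact:knu}
Safe schemes of order $n$ and deterministic pushdown automata of order $n$ (without collapse) generate the same trees, and the translations are effective.
\end{fact}

\subsection*{The logics}
We use MSO with three kinds of set variables, ranging over arbitrary sets, finite sets, and paths.
Nodes are represented by singletons.
The formula $\U(X_1,\dots,X_k).\psi$ holds if for every $n$ there are finite sets $X_1,\dots,X_k$, each of size at least $n$, that satisfy $\psi$.
In \Lpath{} it may be formed when every free variable of $\psi$ ranges over finite sets or over paths.
In \Lfin{} all of them must range over finite sets.

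A \emph{tuple} always means a tuple $\bar X=(X_1,\dots,X_k)$ of finite sets of nodes.
It is linear if every $X_a$ is linear.
For $A\subseteq\{1,\dots,k\}$, its \emph{$A$-size} is $\min_{a\in A}|X_a|$, where $\min\emptyset=\infty$.
The \emph{$A$-value} of a family of tuples is the supremum of their $A$-sizes, and the family is \emph{$A$-bounded} if this value is finite.
We omit $A$ when it equals $\{1,\dots,k\}$.
By $\psi(\cdot,\bar Y)$ we denote the family of tuples satisfying $\psi(\bar X,\bar Y)$.

\subsection*{Phenotypes}
For every MSO formula $\psi$ one can compute a finite set of \emph{phenotypes} (logical types) with the following properties; see~\cite[Section~3]{Par20}.
Every tree with a valuation has a phenotype, which is MSO-definable and determines whether $\psi$ holds.
The phenotype of a tree is determined by the label of the root, the set of variables containing the root, and the phenotypes of the subtrees rooted at its children.

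A context $T[u,v)$ with a valuation therefore induces a function that maps the phenotype at $v$ to the phenotype at $u$.
Let $\psi=\psi(\bar X,\bar Y)$, and let $J$ be a set of variables from $\bar Y$.
The \emph{$J$-type} of a tuple $\bar X$ in $T[u,v)$ is the function induced when the variables in $J$ are mapped to $[u,v)$, and the remaining variables of $\bar Y$ to $\emptyset$.
These types are MSO-definable, and they compose when contexts are concatenated.

\section{Weightings}\label{sec:weightings}

In this section we remove the $\U$ quantifiers from a sentence, at the price of two side conditions.

A \emph{weighting} of a tree, over a finite set of states $Q$, is a directed graph whose vertices are all pairs $(u,q)$ of a node and a state.
Every edge leads from some $(u,p)$ to some $(ui,q)$ and has weight $0$ or $1$.
The edges leaving $u$ are stored in the label of $u$.
A \emph{trace} is a directed path in this graph, and it \emph{counts} the nodes that it leaves by edges of weight $1$.
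The weighting is \emph{tame} if for every vertex there is a bound on the weights of traces starting there.
Several weightings can be merged by taking their disjoint union.

\begin{exam}
On an infinite word, take edges $p\to p$ and $p\to q$ of weight $0$ at all positions, and edges $q\to q$ of weight $1$ at positions labeled by $\la$.
This weighting is tame exactly when the blocks of letters $\la$ have bounded length.
\end{exam}

\begin{lem}\label{lem:normal}
For every \Lpath{} sentence $\varphi$ one can compute an extended alphabet that stores a weighting, an MSO sentence $\varphi^\circ$, and finitely many pairs of MSO formulae $\psi_j(\bar X,\bar Y)$, $\theta_j(\bar Y)$, such that $\varphi$ holds in a tree if and only if the tree has an expansion in which
\begin{enumerate}
\item[(N1)] $\varphi^\circ$ holds,
\item[(N2)] the weighting is tame, and
\item[(N3)] $\theta_j(\bar Y)$ implies $\U\bar X.\psi_j(\bar X,\bar Y)$, for all $j$ and $\bar Y$.
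\end{enumerate}
Each $\psi_j$ holds only for linear tuples.
The variables $\bar Y$ range over finite sets or paths, and only over finite sets if $\varphi$ belongs to \Lfin.
\end{lem}

Say that a family of tuples is \emph{$A$-covered} if there is a finite set of nodes $F$ with the following property: for every $\bar X$ in the family there are $a\in A$ and a trace that starts in $F$ and counts all nodes of $X_a\setminus F$ except at most one.
For an MSO-definable family this is an MSO property.
If the weighting is tame, every $A$-covered family is $A$-bounded.
The next lemma provides a converse.

\begin{lem}\label{lem:cover}
For every MSO formula $\psi(\bar X,\bar Y)$ one can compute a finite set $Q$ such that every tree $T$ has a tame weighting over $Q$ with the following property.
For all $A\neq\emptyset$ and all $\bar Y$ consisting of finite sets and paths, if $\psi(\cdot,\bar Y)$ is $A$-bounded, then its linear tuples form an $A$-covered family.
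\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We eliminate the quantifiers starting from the innermost ones.
Consider a subformula $\U\bar X.\psi$ with $\psi$ in MSO.
Let $\psi_j(\bar X,\bar Y)$ say that $\bar X$ is linear and that, for some tuple $\bar Z$ satisfying $\psi(\bar Z,\bar Y)$, every element of every $X_a$ is the closest common ancestor of two (possibly equal) elements of $Z_a$.
These common ancestors form a tree of arity at most $r$ having between $|Z_a|$ and $2|Z_a|$ nodes.
Hence $\U\bar X.\psi$ and $\U\bar X.\psi_j$ are equivalent.

We extend the alphabet by a weighting over the set given by Lemma~\ref{lem:cover} for $\psi_j$.
We replace the subformula by $\theta_j(\bar Y)$, saying that $\psi_j(\cdot,\bar Y)$ is not covered in this weighting, and we continue over the extended alphabet.
At the end we obtain $\varphi^\circ$, and we merge the weightings.

Under (N2) and (N3), every $\theta_j$ is equivalent to $\U\bar X.\psi_j$, so $\varphi^\circ$ is equivalent to $\varphi$.
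Moreover, every tree has an expansion satisfying (N2) and (N3): choose the weightings one after another by Lemma~\ref{lem:cover}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
\emph{Step 1: empty parameters.}
Let $\val(u,\tau,A)$ be the $A$-value of the family of tuples in $T|_u$ that have phenotype $\tau$ when all of $\bar Y$ are empty.
States are pairs $(\tau,A)$.
A vertex $(u,\tau,A)$ is \emph{good} if this family is nonempty and $A$-bounded; in particular, $A\neq\emptyset$.
We put an edge from a good vertex $(u,\tau,A)$ to a good vertex $(ui,\tau',A')$ in two cases.
\begin{itemize}
\item $A'\subsetneq A$ and $\val(ui,\tau',A')\le\val(u,\tau,A)$. The weight is $1$.
\item $A'=A$ and the $\emptyset$-type of some tuple $\bar X$ in $T[u,ui)$ maps $\tau'$ to $\tau$.
The weight is $1$ if $\bar X$ can be chosen so that $u\in X_a$ for some $a\in A$ with $\val(ui,\tau',A\setminus\{a\})>\val(u,\tau,A)$, and $0$ otherwise.
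\end{itemize}

Neither $A$ nor $\val$ increases along an edge.
A trace from a given vertex thus consists of boundedly many stretches on which both are constant.
Suppose that a stretch with value $N$ has weight above $kN$.
Then $N+1$ of its edges owe their weight to the same $a$.
We glue the tuples justifying the edges of the stretch, up to the last of these $N+1$ edges.
Below that edge we put a tuple of the appropriate phenotype and of $(A\setminus\{a\})$-size above $N$.
The result has $A$-size above $N$, a contradiction.
So the weighting is tame.

Next, let $\bar X$ be a linear tuple of phenotype $\tau$ in $T|_v$, where $(v,\tau,A)$ is good.
We build a trace from this vertex that follows the phenotypes of $\bar X$.
We keep the invariant that, for every $a$ in the current set $A$, all nodes of $X_a$ outside the current subtree have been counted.
Suppose that we are at $(u,\tau,A)$.
If some $X_a$ with $a\in A$ has no node strictly below $u$, we stop.
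Otherwise $A$ is partitioned into sets $A_i$, according to the child $ui$ into whose subtree $X_a$ continues.
Let $\tau_i$ be the phenotype of $\bar X$ at $ui$.
\begin{itemize}
\item If at least two parts are nonempty, then some nonempty part satisfies $\val(ui,\tau_i,A_i)\le\val(u,\tau,A)$.
Indeed, otherwise we could combine tuples from the subtrees into one of $A$-size above $\val(u,\tau,A)$.
We move to $(ui,\tau_i,A_i)$, counting $u$.
\item If $A_i=A$, and $\val(ui,\tau_i,A\setminus\{a\})\le\val(u,\tau,A)$ for some $a\in A$, we move to $(ui,\tau_i,A\setminus\{a\})$, counting $u$.
\item Otherwise we move to $(ui,\tau_i,A)$. This edge counts $u$ if $u\in X_a$ for some $a\in A$.
\end{itemize}
When we stop, all but at most one node of some $X_a$ have been counted.
Hence the linear tuples belonging to a good vertex $(v,\tau,A)$ form an $A$-covered family.

\emph{Step 2: decomposition.}
Let $\psi(\cdot,\bar Y)$ be $A$-bounded.
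Choose a depth $d$ such that, in every subtree rooted at depth $d$, all nonempty sets among $\bar Y$ are equal to one and the same branch of this subtree.
For $|v|=d$, let $\mathcal X(v,\tau)$ be the family of tuples in $T|_v$ that have phenotype $\tau$ together with $\bar Y$.

Take a linear $\bar X\in\psi(\cdot,\bar Y)$.
We put all nodes of depth at most $d$ into $F$, so we may assume that every $X_a$ with $a\in A$ meets a subtree $T|_v$ with $|v|=d$.
This subtree is unique, and we get a partition of $A$ into sets $A_v$.
Let $\tau_v$ be the phenotype of $\bar X,\bar Y$ at $v$.
For some nonempty $A_v$ the family $\mathcal X(v,\tau_v)$ is $A_v$-bounded, since otherwise replacing the parts of $\bar X$ would make $\psi(\cdot,\bar Y)$ $A$-unbounded.

It is thus enough to $B$-cover the linear tuples of each of the finitely many $B$-bounded families $\mathcal X(v,\tau)$, where $B\neq\emptyset$.
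If $\bar Y$ is empty in $T|_v$, this was done in Step~1.
In particular, \emph{the lemma restricted to finite parameters is now proved, for all formulae and all trees}.

\emph{Step 3: a path parameter.}
In the remaining case, the variables from some set $J$ are equal in $T|_v$ to a branch $\pi$ of $T|_v$, and the others are empty.
We reduce this case to finite parameters.
The construction is performed for all $J$ and $B$, and it does not depend on $v$ or $\pi$.
Below, ``type'' means $J$-type.

An \emph{item} is a triple $I=(v,w,f)$, where $v\preceq w$ and $f$ is a function on phenotypes.
For $u\succeq w$ let $f_I(u)=f\circ e$, where $e$ is the type of the empty tuple in $T[w,u)$.
Let $\mathcal E_I(u)$ be the family of tuples in $T[v,u)$ of type $f_I(u)$; it grows when $u$ moves down.
The \emph{profile} $\sigma_I(u)$ consists of $f_I(u)$ and of all pairs $(g,C)$, with $C\subseteq B$, such that the tuples of type $g$ in $T[v,u)$ do not form a $C$-bounded family.

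We use the following pigeonhole argument twice.
Suppose that tuples of unbounded $C$-size are each cut into an upper and a lower part.
Then on a subsequence the types of both parts are constant, and $C=C_1\cup C_2$, where the $C_1$-size of the upper parts and the $C_2$-size of the lower parts tend to infinity.
This shows that two items having the same profile at $u$ have the same profile at every descendant of $u$.

List the items as $I_0,I_1,\dots$, each of them infinitely often.
A number $N$ is \emph{alive} at $u$ if $\mathcal E_{I_N}(u)$ is defined and has $B$-value at most $N$.
Let $m(u,\sigma)$ be the least $N$ alive at $u$ with $\sigma_{I_N}(u)=\sigma$, or $\infty$ if there is none.
We expand $T$ by recording which of the equalities $m(u,\sigma)=m(ui,\sigma')$ hold.

For an item $I=(v,w,f)$ and a node $x\succeq w$, let $D(I,x)$ be the set of those $u\succeq x$ for which profiles can be assigned to the nodes of $[x,u]$, starting with $\sigma_I(x)$, so that $m$ stays constant.
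Put
\[\mathcal Y(I,x)=\bigcup_{u\in D(I,x)}\mathcal E_I(u).\]
In the expansion, every such family is defined by one of finitely many MSO formulae, independent of $T$, with parameters $v,w,x$.
We add to our weighting the weightings that the finite-parameter case provides for these formulae.

We claim that $\mathcal Y(I,x)$ is $B$-bounded whenever $N=m(x,\sigma_I(x))$ is finite.
If it is not, cut its tuples at $x$ and apply the pigeonhole argument.
We get a pair $(g,C_1)$ in $\sigma_I(x)$, a node $u\in D(I,x)$, and a tuple in $\mathcal E_I(u)$ whose upper part has type $g$ and whose lower part has $(B\setminus C_1)$-size above $N$.
The item $I_N$ has the same profile at $x$ as $I$.
We can therefore exchange the upper part and obtain a tuple in $\mathcal E_{I_N}(u)$ of $B$-size above $N$.
But $N$ is alive at $u$, a contradiction.

Now consider our $B$-bounded family $\mathcal X(v,\tau)$.
Call two tuples in $T|_v$ equivalent if they have the same type in $T[v,u)$ for all sufficiently deep $u\in\pi$.
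There are finitely many classes, and $\mathcal X(v,\tau)$ is a union of classes.
Each of these classes is the union of $\mathcal E_I(u)$ over $u\in\pi$ with $u\succeq w$, for some item $I=(v,w,f)$ with $w\in\pi$.
As the class is $B$-bounded, some index $N_0$ of $I$ is alive at all these nodes $u$.
For every $N\le N_0$, the condition ``$N$ is alive at $u$ and $\sigma_{I_N}(u)=\sigma_I(u)$'' eventually stabilizes along $\pi$: a number that ceases to be alive never revives, and equal profiles stay equal.
Thus $m(u,\sigma_I(u))$ is finite and constant from some node $x\in\pi$ on.
The class is then contained in $\mathcal Y(I,x)$, which is $B$-bounded, and so its linear tuples are $B$-covered.
\end{proof}

\section{Witnesses}\label{sec:witnesses}

From now on we fix $\varphi$ and the objects from Lemma~\ref{lem:normal}.
In this section we replace (N3) by an MSO condition, which points to places where large tuples can be obtained by pumping.

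\subsection*{Splits}
A \emph{split} assigns to every node a \emph{level} in $\{1,\dots,h\}$.
A node $z$ is the \emph{predecessor} of $z'$ if $z\prec z'$, their levels are equal, and all nodes strictly between them have lower levels.
A \emph{chain} is a sequence $z_0,z_1,\dots$ in which every node is the predecessor of the next one.
The sets $[z_i,z_{i+1})$ are its \emph{segments}.
The \emph{rank} $\rk(z)$ is the number of iterated predecessors of $z$.

\begin{fact}\label{fact:long}
For all $h,n$ there is $N$ such that a finite path containing $N$ nodes of a set $X$ contains a chain with $n$ segments that meet $X$.
\end{fact}

\begin{proof}
Cut the path at the nodes of level $h$.
Either $n+2$ parts meet $X$, or one part contains many nodes of $X$, and we use induction on $h$.
\end{proof}

\begin{fact}[forward Ramseyan splits \cite{Col07}]\label{fact:split}
Let $S$ be a finite semigroup.
Suppose that elements $\mu(u,v)\in S$ are given for all nodes $u\prec v$ of a tree (of any arity), and that $\mu(u,v)\mu(v,w)=\mu(u,w)$.
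Then the tree has a split, with a number of levels computable from $S$ alone, such that $\mu(x,y)\mu(x',y')=\mu(x,y)$ whenever $x\prec y$ and $x'\prec y'$ all belong to one chain.
\end{fact}

For order $3$ we need splits of a special form.
A set of \emph{gates} is a set of nodes that contains the root and meets every branch infinitely often.
For a gate $g$ other than the root, $g^-$ is the closest gate strictly above $g$.
A split is \emph{adapted} if all gates have higher levels than all other nodes, and the level of a gate $g$ depends only on $g^-$.

\begin{lem}\label{lem:dense}
Given $Q$, one can compute $h$ and $c$ such that every tree with a weighting over $Q$ and a set of gates has an adapted split with $h$ levels satisfying the following.
If $z_0,\dots,z_m$ is a chain, and a trace from $z_0$ to $z_m$ counts nodes in at least $c$ of its segments, then some trace with the same end vertices counts a node in $[z_i,z_{i+2})$ for every $i\in\{1,\dots,m-3\}$.
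\end{lem}

\begin{proof}
Let $\mu(u,v)$ be the matrix whose entry $(p,q)$ is $\bot$ if there is no trace from $(u,p)$ to $(v,q)$, is $1$ if there is one of positive weight, and is $0$ otherwise.
Such matrices form a finite semigroup.
Fact~\ref{fact:split} gives a split $s_1$ of the whole tree and a split $s_2$ of the tree formed by the gates, both with $h_0$ levels.
A node $u$ that is not a gate gets level $s_1(u)$.
The root gets level $2h_0+1$, and every other gate $g$ gets level $h_0+s_2(g^-)$.
This split is adapted.
Let $c=2|Q|+2$.

Given a chain $z_0,\dots,z_m$, put $y_i=z_i^-$ if it consists of gates, and $y_i=z_i$ otherwise.
Then $y_1,\dots,y_m$ is a chain of $s_2$ or of $s_1$, and $z_{i-1}\preceq y_i\preceq z_i$.
The matrices $e_i=\mu(y_i,y_{i+1})$, for $1\le i<m$, satisfy $e_ie_j=e_i$.
Every $[y_i,y_{i+1})$ is contained in $[z_{i-1},z_{i+1})$, and together these sets contain $[z_1,z_{m-1})$.
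Hence the given trace counts nodes in at least $|Q|$ of them.

Let $p_i$ be the state of the trace at $y_i$.
There are $j<l$ such that $p_j=p_l=p$ and the trace has positive weight between $y_j$ and $y_l$.
So $e=e_j=e_j\cdots e_{l-1}$ satisfies $e(p,p)=1$.
Since $e=ee_i$, there are states $q_i$ with $e(p,q_i)\neq\bot$ and $e_i(q_i,p)\neq\bot$.
The equalities
\[e_i=e_iee,\qquad e_1=(e_1\cdots e_{l-1})e,\qquad e_{m-1}=e_{m-1}(e_j\cdots e_{m-1})\]
give $e_i(q_i,q_{i+1})=1$, $e_1(p_1,q_2)\neq\bot$, and $e_{m-1}(q_{m-1},p_m)\neq\bot$, respectively.
We can thus reroute the trace through the states $p_1,q_2,\dots,q_{m-1},p_m$, so that it counts a node in $[y_i,y_{i+1})$ for $2\le i\le m-2$.
\end{proof}

We apply Lemma~\ref{lem:dense} to the union of the weighting from Lemma~\ref{lem:normal} and some \emph{auxiliary} weightings; this fixes $h$ and $c$.
There is one auxiliary weighting for every formula $\psi_j$, index $a$, and set $J$.
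Its states are the phenotypes for $\psi_j$.
It has an edge from $(u,\tau)$ to $(ui,\tau')$ if the $J$-type of some tuple in $T[u,ui)$ maps $\tau'$ to $\tau$, and the weight is $1$ if such a tuple can be chosen with $u\in X_a$.
The auxiliary weightings are used only in the proof of Lemma~\ref{lem:complete}.
Unless they are mentioned, traces refer to the weighting from Lemma~\ref{lem:normal}.
We call its set of states $Q$, and we assume that $Q$ contains a state without edges.

\subsection*{Origins}
A vertex $(z,q)$ is \emph{hot} if, for some chain starting at $z$, a trace from $(z,q)$ to the end of this chain counts nodes in at least $c$ segments.
Let $\src(z,q)$ be the highest node at which a trace ending in $(z,q)$ starts.
The \emph{origin} $\org(z)$ is the highest among $z$ and the nodes $\src(z,q)$ for hot $(z,q)$.
Intuitively, pumping at $z$ raises the weights of traces starting as high as $\org(z)$, so its amount has to be bounded in terms of $\org(z)$.

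For every split,
\begin{equation}\label{eq:mono}
\org(z)\preceq\org(z')\quad\text{whenever $z$ precedes $z'$ in a chain.}
\end{equation}
This is clear if $z\preceq\org(z')$.
Otherwise a trace from $\org(z')$ to a hot vertex at $z'$ passes through $z$, and its vertex at $z$ is hot as well.

\subsection*{The MSO sentences}
We extend the labels so that they describe a set of gates, a split with $h$ levels, a set of \emph{marked} nodes, and \emph{pointers}.
For every $q$, the pointers at $u$ either say that $\src(u,q)=u$, or name a state $p$ such that $\src(u,q)=\src(u',p)$ for the parent $u'$ of $u$.
They also name a state $q$ with $\org(u)=\src(u,q)$.

A \emph{witness} for a set $X$ is a chain $z_0,\dots,z_m$ with at least three marked nodes such that $X$ meets $[z_i,z_{i+2})$ for all $i\le m-2$.
Its length is $m$, its path is $[z_0,z_m]$, and its origin is $\org(z_0)$.
Notice that $|X|\ge\lfloor m/2\rfloor$.

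A \emph{skeleton} is a union of finitely many paths starting at the root.
Equivalently, it is an ancestor-closed set with finitely many branching nodes, which is an MSO property.
A node is \emph{near} a skeleton $K$ if at most one of its ancestors is a gate outside $K$.

The MSO sentence $\Phi_3$ says that $\varphi^\circ$ holds, that the gates form a set of gates, that the split is adapted, that the pointers are correct, and that
\begin{enumerate}
\item[(W)] for all $j$ and $\bar Y$ satisfying $\theta_j$ there is a skeleton $K$ such that, for every finite $F$, some $\bar X\in\psi_j(\cdot,\bar Y)$ has witnesses for $X_1,\dots,X_k$ whose nodes are near $K$, whose paths are pairwise disjoint, and whose origins are outside $F$.
\end{enumerate}
For $\varphi$ in \Lfin{} we also define a stronger sentence $\Phi_2$.
Here the labels additionally distinguish some finite chains, called \emph{active}, whose paths are pairwise disjoint.
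The sentence says that $\Phi_3$ holds with active witnesses in (W), and that every node is the origin of only finitely many active chains.

\begin{lem}\label{lem:complete}
If $\varphi$ is satisfiable, then for every $M\ge1$ the sentence $\Phi_3$ has a model in which the weighting is tame and the marked nodes are those of rank divisible by $M$.
If $\varphi$ belongs to \Lfin, the same holds for $\Phi_2$.
\end{lem}

\begin{proof}
Take a tree $T$ satisfying (N1)--(N3).
For a formula $\psi_j$ and a node $v$, call two tuples in $T|_v$ similar if they have the same phenotype (with $\bar Y$ empty) and the same numbers $\min(|X_a|,|v|)$.
Fix a representative of each of the finitely many classes.
Choose $0=d_0<d_1<\cdots$ so that all representatives for $|v|\le d_i$ lie at depths smaller than $d_{i+1}$.
The gates are the nodes of depths $d_0,d_1,\dots$.
We take the split from Lemma~\ref{lem:dense}, correct pointers, and the required marks.

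We first observe that \emph{nodes with a given origin $v$ have bounded rank}.
Let $\org(z)=v\neq z$.
Some trace from $v$ counts nodes in $c$ segments of a chain starting at $z$.
Extend this chain by all iterated predecessors of $z$ in $T|_v$; there are at least $\rk(z)-|v|$ of them.
Lemma~\ref{lem:dense} yields a trace from $v$ of weight at least $(\rk(z)-|v|-3)/2$, and we conclude by tameness.

To check (W), let $\theta_j(\bar Y)$ hold.
By (N3) there are linear tuples $\bar X^n\in\psi_j(\cdot,\bar Y)$ whose size tends to infinity.
Passing to a subsequence, we assume that for every $a$ the deepest nodes of $X^n_a$ converge to a branch $\rho_a$.
Let $K$ consist of $\rho_1,\dots,\rho_k$ and of all ancestors of nodes in $\bar Y$.
For every minimal $v\notin K$, replace the part of $\bar X^n$ in $T|_v$ by its representative; empty parts stay empty.
The new tuple satisfies $\psi_j$, and its nodes are near $K$ by the choice of the gates.
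The set $X^n_a$ meets at most one of these subtrees $T|_v$, and then $|v|$ tends to infinity with $n$.
So the sizes still tend to infinity.
Hence $\psi_j(\cdot,\bar Y)$ contains arbitrarily large tuples $\bar X$ whose nodes are all near $K$.

For such $\bar X$, let $D$ be the set of ancestors of nodes in $\bar X$ and $\bar Y$.
Remove from $D$ the nodes that do not have exactly one child in $D$, the elements of the finite sets among $\bar Y$, and the first nodes of the infinite paths among $\bar Y$.
What remains is a union of disjoint paths, whose number is bounded independently of $\bar X$.
Every $X_a$ has many nodes on one of them.
If several indices choose the same path, we divide it: we repeatedly cut off the shortest initial part containing a prescribed number of nodes of one of the sets not yet served.
We obtain nodes $u_a\prec u_a'$ in $X_a$ such that the paths $[u_a,u_a']$ are pairwise disjoint and contain as many nodes of $X_a$ as we wish.
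The contexts $T[u_a,u_a')$ are also disjoint, and in each of them every set from $\bar Y$ is either empty or equal to $[u_a,u_a')$.

By Fact~\ref{fact:long}, $[u_a,u_a']$ contains a chain $z_0,\dots,z_m$ with many segments meeting $X_a$.
The phenotypes of $\bar X,\bar Y$ along it form a trace in an auxiliary weighting, which counts all nodes of $X_a\cap[z_0,z_m)$.
By Lemma~\ref{lem:dense} we can change $\bar X$ inside $T[z_0,z_m)$, keeping the phenotype at $z_0$, so that $X_a$ meets $[z_i,z_{i+2})$ for $1\le i\le m-3$.
We do this for every $a$.
As the contexts are disjoint, $\psi_j$ still holds.
For large $m$, the chain $z_{\lceil m/2\rceil},\dots,z_{m-1}$ contains three marked nodes, so it is a witness for $X_a$.
Its nodes are near $K$, being ancestors of $u_a'$.
Its first node has rank at least $m/2$, so for large $m$ its origin is outside any given finite $F$.
This proves (W).

Finally, let $\varphi$ belong to \Lfin.
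There are then only countably many pairs $(j,\bar Y)$ such that $\theta_j(\bar Y)$ holds, and we process each of them infinitely often.
At every stage we apply (W) with $F$ being the set of nodes of depth at most $d$, where $d$ exceeds the number of the stage and the depths of all chains activated so far.
We activate the witnesses obtained.
Their paths are disjoint from the earlier ones, and their origins are new, so $\Phi_2$ holds.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

Let $\Phi$ be $\Phi_2$ if $\varphi$ belongs to \Lfin, and $\Phi_3$ otherwise.
Take a nondeterministic parity tree automaton equivalent to $\Phi$ (see, e.g., \cite{Tho97}).
We define a game in which Eve and Adam descend from the root of a tree under construction.
In the round at a node $u$, Eve chooses the label of $u$, its number of children, and a transition of the automaton from the current state.
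Then Adam decides whether $u$ \emph{rings}, and chooses a child.
Eve has to obey the following rule.
\begin{enumerate}
\item[(R)] If $z_0,\dots,z_m$ is a chain, $m\ge1$, and $z_0$ is marked, then she may mark $z_m$ only if one of $z_0,\dots,z_{m-1}$ has rung.
\end{enumerate}
One bit per level suffices to enforce this rule, so there are finitely many positions.

Eve loses if she cannot move, and wins if she creates a leaf.
An infinite play is \emph{fair} if every infinite chain on it has infinitely many ringing nodes.
Eve wins all unfair plays.
She wins a fair play if the parity condition holds and no trace along the play has infinite weight.
This winning condition is $\omega$-regular.

\begin{fact}[\cite{BL69}]\label{fact:bl}
In a game on a finite arena with an $\omega$-regular winning condition, one of the players has a finite-memory winning strategy.
The winner and the strategy can be computed.
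\end{fact}

Theorem~\ref{thm:main} follows at once from Fact~\ref{fact:bl} and the next two lemmata.

\begin{lem}\label{lem:eve}
If $\varphi$ is satisfiable, then Eve wins.
\end{lem}

\begin{lem}\label{lem:scheme}
From a finite-memory winning strategy of Eve in the game for $\Phi_n$, where $n\in\{2,3\}$, one can construct a safe scheme of order at most $n$ that generates a model of $\varphi$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:eve}]
Suppose that Adam has a finite-memory winning strategy.
Let $M$ exceed the number of pairs of a position and a memory state.
In plays consistent with his strategy, every chain with $M$ nodes has a ringing node.
Indeed, otherwise the rounds at two of its nodes would start with the same pair, and Eve could repeat the moves between them forever, producing an unfair play.

Now let Eve follow the model given by Lemma~\ref{lem:complete} for this $M$, together with an accepting run.
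Marks on a chain are $M$ steps apart, so she never violates (R).
The weighting is tame, so she wins, a contradiction.
\end{proof}

We now turn to Lemma~\ref{lem:scheme}, and fix a finite-memory winning strategy of Eve.
A \emph{policy} decides whether a node rings, based on the labels of its ancestors.
The strategy and a policy together determine a tree $T'$, obtained by letting Adam try all children.
If the policy produces only fair plays, then the run built by Eve is accepting, and $T'$ satisfies $\Phi$.
Such a fair policy is \emph{prompt} if for every node $v$ of $T'$ there is a bound on the length of chains that have no ringing node and start at a node $y$ with $\org(y)\preceq v$.

\begin{lem}\label{lem:tame}
If the policy is fair and prompt, then the weighting of $T'$ is tame.
\end{lem}

\begin{proof}
Suppose that traces from a node $v$ have unbounded weight.
By Fact~\ref{fact:long}, they run along chains in which arbitrarily many segments contain counted nodes.
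Cut such a chain into parts at its ringing nodes.
Let $L$ be the number of triples consisting of a position, a memory state of Eve, and a state in $Q$.

Suppose that more than $L+1$ parts contain counted nodes.
Then there are two ringing nodes of the chain that have the same triple at the start of their rounds, and between which the trace has positive weight.
Adam can repeat the moves between them forever.
This play is fair and carries a trace of infinite weight, although it is consistent with Eve's winning strategy; this is impossible.

Consequently, the traces from $v$ run along chains that have no ringing node, and in which still arbitrarily many segments contain counted nodes.
At the first node $y$ of such a chain the trace visits a hot vertex, so $\org(y)\preceq v$.
This contradicts promptness.
\end{proof}

It is therefore enough to find a fair and prompt policy such that
\begin{enumerate}
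\item[(L)] for every skeleton $K$ and every $n$ there is a finite $F$ such that all witnesses near $K$ with origin outside $F$ (all active ones, in the case of $\Phi_2$) have length above $n$,
\end{enumerate}
and to generate $T'$ by a scheme.
Indeed, (W) and (L) imply (N3), Lemma~\ref{lem:tame} gives (N2), and $\Phi$ includes (N1).
After erasing the additional components of the labels, the scheme generates a model of $\varphi$, by Lemma~\ref{lem:normal}.
In order to prove (L) we use the fact that, by (R), \emph{every witness in $T'$ has two ringing nodes}.

\subsection*{Order two}
Let $\delta(u)$ be the number of those ancestors of $u$ that do not lie in $(z_0,z_m]$ for any active chain $z_0,\dots,z_m$.
On an active chain, the node $z_i$ rings if and only if $i$ is divisible by $\delta(z_0)$.
All nodes that do not belong to active chains ring.

This policy is computed by a deterministic pushdown automaton of order $2$.
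Outside the paths of active chains it keeps one stack, of height $\delta(u)$.
At $z_0$ it copies this stack.
While it stays on the path, it pops one symbol at every further node of the level of $z_0$; when the copy is exhausted, it rings and makes a new copy.
On leaving the path it discards the copy.
The automaton can be run on any sequence of labels, and all resulting plays are fair.
Storing Eve's strategy in the control state, we obtain an automaton generating $T'$.
Fact~\ref{fact:knu} turns it into a safe scheme of order $2$.

A chain without ringing nodes is contained in a single active chain, because predecessors are unique.
If it starts at $y$ with $\org(y)\preceq v$, then by~\eqref{eq:mono} the origin of this active chain is an ancestor of $v$.
By $\Phi_2$ there are only finitely many such active chains, so the policy is prompt.

As active chains are finite, $\delta$ is nondecreasing and unbounded along every branch.
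By K\"onig's lemma the set $F=\{u\mid\delta(u)\le n\}$ is finite.
An active witness $z_0,\dots,z_m$ with origin outside $F$ has $\delta(z_0)>n$.
It has two ringing nodes, so $m>n$.
This proves (L).

\subsection*{Order three}
Now chains of all levels have to be counted simultaneously.
For this we use \emph{loop machines}.
A loop machine is deterministic.
It has finitely many control states, finitely many registers holding natural numbers (initially $0$), and a stack of at most $h$ \emph{frames}.
A frame consists of a counter and of a saved copy of all registers.
The machine can copy and increment registers, and it can output a node, continuing in each child from a specified state.
It has three further instructions:
\begin{itemize}
\item $\mathsf{open}(R)$ pushes a frame that holds the value of the register $R$ as its counter, and saves the current registers;
\item $\mathsf{close}$ removes the top frame;
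\item $\mathsf{step}$ restores the registers saved in the top frame. It then decrements the counter if the counter is positive, and removes the frame otherwise. The next state depends on the current state and on which case occurred.
\end{itemize}

\begin{lem}\label{lem:machine}
For every loop machine one can construct a safe scheme of order $3$ that generates the same tree.
\end{lem}

The proof, an encoding by Church numerals, is given in Appendix~\ref{app:machine}.
The encoding requires that $\mathsf{step}$ forget all changes made to the registers since the frame was opened.
Gates were introduced in order to make this loss harmless.

Our machine has registers $\delta$ and $R_q$ for $q\in Q$.
Its control simulates Eve's strategy and assigns a level to every frame.
A node $u$ of level $\ell$ is processed as follows.
\begin{enumerate}
\item Close all frames of level below $\ell$.
\item If there is a frame of level $\ell$, let $y$ be the node at which it was opened, and execute $\mathsf{step}$.
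Otherwise let $y$ be the parent of $u$.
In both cases the registers now have the values they had after processing $y$.
\item Simultaneously for all $q$: if the pointers lead from $(u,q)$ back to some $(y,p)$, set $R_q:=R_p$; otherwise set $R_q:=\delta$.
For this purpose the control keeps, for every frame, the composition of the pointers seen since it was opened.
At the root all $R_q$ remain $0$.
\item The node $u$ rings if and only if there is now no frame of level $\ell$.
If it rings, increment $\delta$ provided that $u$ is a gate, and then open a frame of level $\ell$ by $\mathsf{open}(R_q)$, where $\org(u)=\src(u,q)$.
\end{enumerate}
A frame of level $\ell$ is present in item~2 exactly when $u$ has a predecessor.
So nodes without predecessors ring.
If a ringing node opens a frame with counter $i$, then on every chain starting there the next ringing node comes $i+1$ steps later.
Hence the policy is fair, and $T'$ satisfies $\Phi_3$.
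By Lemma~\ref{lem:machine}, $T'$ is generated by a safe scheme of order $3$.

Write $\delta(u)$ and $R_q(u)$ for the values after processing $u$.
We have $\delta(y)\le\delta(u)\le\delta(y)+1$, and thus $\delta(u)\le|u|+1$.
By induction,
\begin{equation}\label{eq:reg}
\delta(w)-1\le R_q(u)\le|\src(u,q)|\quad\text{for some }w\in[\src(u,q),u].
\end{equation}
Indeed, this holds at the root, and it is preserved when $R_q$ is copied from $R_p$, since then $\src(u,q)=\src(y,p)$.
Otherwise $y\prec\src(u,q)$ and $R_q(u)=\delta(y)$, and we take $w=u$.

Consider a chain without ringing nodes that starts at a node whose origin is an ancestor of $v$.
Let $z$ be the last ringing iterated predecessor of this node.
By~\eqref{eq:mono} and~\eqref{eq:reg}, the counter opened at $z$ is at most $|\org(z)|\le|v|$.
So the policy is prompt.

For (L) we need three properties of $\delta$.
\begin{itemize}
\item \emph{It tends to infinity along every branch.}
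The highest level occurring infinitely often on the branch is a level of gates, and from some point on the nodes of this level form one chain $z_0,z_1,\dots$.
The values $\delta(z_i)$ do not decrease, and they increase whenever $z_i$ rings.
For $u$ strictly between $z_i$ and $z_{i+1}$ we have $y\succeq z_i$ in item~2, so $\delta(u)\ge\delta(z_i)$ by induction.
\item \emph{We have $\delta(u)=\delta(g)$ for the last gate $g\preceq u$.}
A node that is not a gate does not increment $\delta$, and its node $y$ has the same last gate.
\item \emph{If $g_1^-=g_2^-$, then $\delta(g_1)=\delta(g_2)$.}
The two gates have the same level, because the split is adapted.
They are reached with the same value of $\delta$ and the same frames of gate levels, because other nodes do not touch these frames.
\end{itemize}

Fix a skeleton $K$ and a number $n$.
We claim that only finitely many nodes $w$ near $K$ have $\delta(w)\le n$.
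Let $g$ be the last gate among the ancestors of $w$.
Unless $g$ is the root, $g^-$ belongs to $K$.
By K\"onig's lemma, only finitely many nodes $w$ correspond to any given $g$, or to any given $g^-$.
So we may assume that $g^-$ lies on one of the finitely many branches contained in $K$.
Then $\delta(w)=\delta(g')$, where $g'$ is the gate following $g^-$ on this branch.
As $\delta$ tends to infinity along the branch, the claim follows.

Let $F$ be the set of ancestors of these finitely many nodes.
Take a witness $z_0,\dots,z_m$ near $K$ with origin outside $F$, and let $z$ be its first ringing node.
Since there is a second one, $m$ exceeds the counter opened at $z$.
By~\eqref{eq:reg}, $m\ge\delta(w)$ for some $w\in[\org(z),z]$.
The node $w$ is near $K$.
By~\eqref{eq:mono} it is a descendant of $\org(z_0)\notin F$, so $\delta(w)>n$.
This proves (L), and completes the proofs of Lemma~\ref{lem:scheme} and Theorem~\ref{thm:main}.

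\section{Lower bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}.

Its first part follows by a standard argument.
Take the sentence saying that the tree is an infinite word over $\{\la,\lb\}$, with infinitely many letters $\lb$ and with blocks of $\la$ of unbounded length.
None of its models is ultimately periodic.
A scheme of order at most $1$ is safe, so by Fact~\ref{fact:knu} its word is generated by a deterministic pushdown automaton.
An infinite run has infinitely many moments after which the stack never gets lower.
Two of them have the same state and top symbol, so the word is ultimately periodic.

For the second part, consider trees in which $\la$-nodes have one child, while $\lb$-nodes and $\lc$-nodes have two.
The \emph{value} of a $\lb$-node is the number of $\la$-nodes since the previous $\lb$-node on the path from the root.
The value of a $\lc$-node is the number of $\lb$-nodes since the previous $\lc$-node.
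If there is no previous such node, we count from the root.
A path \emph{selects} a node if it continues to the second child of this node.
Our sentence says that the tree has the above shape and that, for every branch and each of the letters $\lb,\lc$,
\begin{itemize}
\item the letter occurs infinitely often on the branch, and
\item if the branch selects infinitely many nodes with this letter, then their values are unbounded.
\end{itemize}
This is expressible in WMSO+$\mathsf{UP}$.
It holds in the tree all of whose branches are labeled by $(\la\lb)\lc\,(\la^2\lb)^2\lc\,(\la^3\lb)^3\lc\cdots$.

Suppose that a model $T$ is generated by a scheme of order at most $2$.
Call a path \emph{quiet} if it selects no $\lc$-node.
For every $n\ge2$ there is a node $v_n$ such that
\begin{equation}\label{eq:quiet}
\text{all $\lc$-nodes reached from $v_n$ by quiet paths have value at least $n$.}
\end{equation}
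Otherwise we could forever walk quietly to a $\lc$-node of value below $n$ and select it.
Let $t_n$ be a closed term of sort $\otyp$ that generates $T|_{v_n}$.

We now describe the branches of such terms, seen as sequences of pairs of a letter and a direction.
For a closed term $s$ of sort $\otyp^m\to\otyp$, let $\sem s$ be the tree generated by $s\,y_1\dots y_m$, where the $y_d$ are new leaves, called holes.
Let $H$ be a nonterminal or a node constructor, with parameters $x_1,\dots,x_l$.
These parameters have order at most $1$, so we can treat them as new letters.
Let $S_H$ be the tree generated by $H\,x_1\dots x_l$.
If $s=H\,s_1\dots s_j$ has order at most $1$, then $\sem s$ is obtained from $S_H$ by the second-order substitution~\cite{Cou83} of $\sem{s_i}$ for $x_i$, where $i\le j$; the remaining parameters become holes.

Thus a branch of $\sem s$ either eventually stays in one copy of some $\sem{s_i}$, or is an \emph{instance} of a branch $\gamma$ of $S_H$.
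An instance is obtained by replacing every step of $\gamma$ from $x_i$ to its $d$-th child by a \emph{piece}, that is, a path from the root of $\sem{s_i}$ to a hole $y_d$.
Conversely, every infinite instance is a branch of $\sem s$.
By induction on the term, every branch of $\sem{t_n}$ can be written as $w\beta$ so that, for some subterm $s=H\,s_1\dots s_j$ of order at most $1$,
\begin{itemize}
\item $\beta$ is an instance in $\sem s$ of a branch of $S_H$, and
\item $w\beta'$ is a branch of $\sem{t_n}$ for every branch $\beta'$ of $\sem s$.
\end{itemize}

For every subterm $s$ of $t_n$ of order at most $1$, at most one path leads from the root of $\sem s$ to a hole without selecting anything.
Let $N$ exceed the lengths of all these paths.
Consider the branch of $\sem{t_n}$ that selects exactly the $\lb$-nodes whose value in $T$ is below $N$.
It is quiet.
Since $T$ is a model, it makes only finitely many selections, and hence almost all its $\lb$-nodes have value at least $N$.
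Write it as $w_n\beta_n$, with a subterm $s^n$ and a branch $\gamma_n$ as above.
Almost all pieces of $\beta_n$ select nothing, so they are shorter than $N$.
Therefore almost all pieces contain at most one $\lb$, and then, by~\eqref{eq:quiet}, at most one $\lc$.

The \emph{signature} of a term $H\,s_1\dots s_j$ consists of $H$, of $j$, and of the following data for all $i$ and $d$:
whether some quiet path leads from the root of $\sem{s_i}$ to a hole $y_d$, and which words of length at most $2$ are obtained from the labels of such paths by erasing $\la$.
There are finitely many signatures, so infinitely many of the terms $s^n$ have the same one.

Fix one of them, $s^m$.
Choose two consecutive $\lc$-nodes of $\beta_m$ that lie beyond all its exceptional pieces, and let $p$ be the number of $\lb$-nodes between them.
Take $n>p$ such that $s^n$ has the same signature as $s^m$.
Replace every piece of $\beta_m$ by a quiet piece from the corresponding argument of $s^n$.
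For all but the exceptional pieces, do so preserving the sequence of letters $\lb$ and $\lc$.
We obtain a quiet infinite instance $\beta'$ of $\gamma_m$ in $\sem{s^n}$.
Then $w_n\beta'$ is a quiet path from $v_n$ containing a $\lc$-node of value $p<n$.
This contradicts~\eqref{eq:quiet}, and finishes the proof of Theorem~\ref{thm:lower}.

\section{Extensions}\label{sec:ext}

Theorem~\ref{thm:main} also holds for sentences $\exists Z_1\dots\exists Z_m.\varphi$ in which the arbitrary sets $Z_i$ may occur freely under $\U$, because these sets can be treated as parts of the labels.
Applying the theorem to the symmetric difference of two sentences, we see that orders above $3$ are never needed to tell sentences apart.

\begin{cor}
Two \Lfin{} sentences are equivalent if they agree on all trees generated by safe schemes of order at most $2$.
The same holds for \Lpath{} and order at most $3$.
\end{cor}

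Boja\'nczyk~\cite[Example~2]{Boj14} showed how to decide the winner of a game on a finite arena whose winning condition is defined in WMSO+$\U$.
Our results say which machines are needed to play such games.
We identify a strategy with the tree of plays consistent with it, where children are ordered according to a fixed order on moves.

\begin{cor}
If a player wins a game on a finite arena with a \textup{WMSO+}$\U$ winning condition, then one can construct a deterministic pushdown automaton of order $3$ that generates a winning strategy of this player.
In some such game, no winning strategy of the winner is generated by a scheme of order at most $2$.
\end{cor}

\begin{proof}
Being a winning strategy is expressible in WMSO+$\mathsf{UP}$, so Theorem~\ref{thm:main} and Fact~\ref{fact:knu} apply.
For the second claim, let one player choose the letters $\la,\lb,\lc$, and let the other decide about selections.
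The first player wins if the play satisfies the condition on branches from Section~\ref{sec:lower}.
After the unary nodes at which she chooses are erased, her winning strategies are exactly the models considered there.
Erasing such nodes keeps the order of a scheme at most $2$.
\end{proof}

The bounds $2$ and $3$ are optimal for the logics as a whole, but a particular sentence may have a simpler model.
We leave open whether the least order of a scheme generating a model of a given sentence can be computed.

\appendix

\section{Proof of Lemma~\ref{lem:machine}}\label{app:machine}

Let $P$ be the set of control states.
For a state $p$ executing $\mathsf{step}$, let $p^+$ and $p^0$ be the next states for a positive and for a zero counter.
For other states define $p^+$ and $p^0$ arbitrarily.

A frame is represented by a $P$-indexed tuple of terms of sort $\otyp$.
Its component $p$ generates the tree that the machine produces if it executes $\mathsf{step}$ in state $p$ with this frame on top.
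A stack is a list $\bar x=x^1\dots x^h$ of such tuples, starting from the top one and padded arbitrarily.
We write $y:\bar x$ for the list $y\,x^1\dots x^{h-1}$.

Let $\alpha=\otyp^{h|P|}\to\otyp$ and $\nu=\alpha^{2|P|}\to\alpha$, where exponents denote repeated arguments.
These sorts have orders $1$ and $2$.
A number is represented by a $P$-indexed tuple of terms of sort $\nu$.
Zero is $(Z_p)_p$, and the successor of $\bar n$ is $(S_p\,\bar n)_p$, where
\begin{align*}
Z_p\,\bar f\,\bar g\,\bar x&\to g_p\,\bar x,\\
S_p\,\bar n\,\bar f\,\bar g\,\bar x&\to f_p\,\big((n_q\,\bar f\,\bar g\,\bar x)_q:\bar x\big).
\end{align*}

A configuration with state $p$, registers $\bar R$, and stack $\bar x$ is represented by $A_p\,\bar R\,\bar x$, where $A_p$ is a nonterminal of order $3$.
Writing $p'$ for the next state, we let $A_p\,\bar R\,\bar x$ rewrite to
\begin{align*}
&A_{p'}\,\bar R\,\Big(\big(R_{i,q}\,(A_{t^+}\,\bar R)_t\,(A_{t^0}\,\bar R)_t\,\bar x\big)_q:\bar x\Big)&&\text{for }\mathsf{open}(R_i),\\
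&x^1_p&&\text{for }\mathsf{step},\\
&A_{p'}\,\bar R\,x^2\dots x^h\,x^h&&\text{for }\mathsf{close},\\
&a\,(A_{p_1}\,\bar R\,\bar x)\dots(A_{p_m}\,\bar R\,\bar x)&&\text{for the output of an $a$-node with $m$ children.}
\end{align*}
Copying and incrementing rewrite it to $A_{p'}\,\bar R'\,\bar x$, with the appropriately changed list $\bar R'$.
The starting nonterminal rewrites to the term representing the initial configuration.

These rules maintain the following invariant.
A frame with counter $n$ and saved registers $\bar R$, lying above a stack $\bar x$, is represented by the tuple
\[\big(n_q\,(A_{t^+}\,\bar R)_t\,(A_{t^0}\,\bar R)_t\,\bar x\big)_q,\]
where $\bar n$ represents $n$.
If $n=0$, the component $p$ of this tuple rewrites to $A_{p^0}\,\bar R\,\bar x$.
Otherwise it rewrites to $A_{p^+}\,\bar R\,(y:\bar x)$, where $y$ represents the same frame with counter $n-1$.
This is exactly the effect of $\mathsf{step}$.
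The other instructions are simulated directly, so the scheme generates the same tree as the machine.

All sorts list their arguments by nonincreasing order.
Apart from single symbols, the only subterms of positive order used as arguments are of the forms $A_t\,\bar R$ and $S_p\,R_i$.
They contain only parameters of order $2$, so the scheme is safe.
\qed

\end{document}
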